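# SMALL VC HULL CLASSES, ELLIPSOIDS AND DUAL DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a uniformly bounded class of measurable functions on $X$, and give $X$ the pseudometric $\sup_{f\in\mathscr F}|f(x)-f(y)|$. Suppose that $\mathscr F$ has polynomial covering numbers in the supremum norm, or is an ellipsoid. It is shown that $\mathscr F$ lies in a multiple of the closed symmetric convex hull of a Vapnik–Červonenkis class of sets if and only if $X$ has finite box dimension. For hulls of uniformly bounded VC subgraph classes, the critical rate of decay of a sequence is found. Every sequence with supremum norms $O(1/n)$ lies in such a hull. For independent sets $A(n)$ and nonincreasing $b_n>0$, the sequence $b_n1_{A(n)}$ does so only if $b_n=O(1/n)$.

## 0. Introduction

If a class of functions lies in the convex hull of a VC class, then every uniform bound for empirical measures over the VC class carries over to it. Dudley (1987), cited below as [D], showed that a very small class can fail to lie in such a hull. His Theorem 3.1 uses Assouad's dual density to exclude the sequences $n^{-v}1_{A(n)}$, with $A(n)$ independent sets. He also remarked on the apparent difficulty of obtaining ellipsoids from indicators.

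This paper asks whether the dual obstruction is the only one. For classes with polynomial covering numbers in the supremum norm, and for ellipsoids, it is. For VC subgraph hulls the dual obstruction is weaker, and it gives the exact rate of decay that forces a sequence into such a hull.

The terminology follows [D]. All classes of functions on the measurable space $(X,\mathscr A)$ are nonempty, uniformly bounded and made up of measurable functions. Sets are identified with their indicators. $S(\mathscr C)$ is the largest size of a set shattered by $\mathscr C$, and $\mathscr C$ is a *VC class* if this is finite. $H(\mathscr G,M)$ consists of the finite sums $\sum t_jg_j$ with $g_j\in\mathscr G$ and $\sum|t_j|\le M$. Its closure under pointwise limits of sequences is $\overline H_s(\mathscr G,M)$.

A subset of $\overline H_s(\mathscr G,M)$, $M<\infty$, is a *VC hull class* if $\mathscr G$ is a VC class of sets. It is a *VC subgraph hull class* if the members of $\mathscr G$ take values in $[0,1]$ and their subgraphs $\{(x,t):0\le t\le g(x)\}$ form a VC class. Some bound on $\mathscr G$ is needed here, since translation by large constants makes any bounded sequence increasing.

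$D(\varepsilon,T,d)$ is the largest number of points of $T$ more than $\varepsilon$ apart for $d$. For the supremum norm it is written $D^{(\infty)}(\varepsilon,\mathscr F)$. Its supremum over the $L^p$ metrics of finitely supported laws is $D^{(p)}(\varepsilon,\mathscr F)$.

The standard necessary condition for the hull properties is the entropy bound of [D, Section 5], sharpened by Ball and Pajor (1990) and van der Vaart and Wellner (1996, Theorem 2.6.9). It cannot exclude a class with $\log D^{(2)}(\varepsilon,\mathscr F)=O(\varepsilon^{-u})$ for some $u<2$. Alon, Gonen, Hazan and Moran (2023) and da Cunha, Larsen and Zou (2026) estimate how large a cube fits in the hull of a VC class on a finite set.

On the positive side, Barron (1993) represented smooth functions by half-spaces. Mao, Siegel and Xu (2024) place the Sobolev ball of order $(d+1)/2$ in a multiple of the $L^2$-closed hull of half-spaces, and note that entropy makes this order sharp. With other VC classes, Corollary 6.1 below reaches every order above $d/2$.

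At the end of Section 3 of [D] it is left open whether

$$\int_0^1\big(\log D^{(\infty)}(\varepsilon,\mathscr F)\big)^{1/2}\,d\varepsilon<\infty \tag{0.1}$$

implies the VC subgraph hull property. Corollary 6.3 shows that even $D^{(\infty)}(\varepsilon,\mathscr F)=O(\varepsilon^{-1}\log(1/\varepsilon))$ does not, while $O(\varepsilon^{-r})$ with $r<1$ does.

The sections that follow are: 1. Statements of results. 2. Dual entropy. 3. Cutting sets into VC pieces. 4. Ellipsoids. 5. Sequences of order $1/n$. 6. Examples and sharpness.

## 1. Statements of results

DEFINITIONS. Let $d_{\mathscr F}(x,y):=\sup_{f\in\mathscr F}|f(x)-f(y)|$. The *dimension* and *dual dimension* of $\mathscr F$ are the upper box dimensions

$$\dim\mathscr F:=\limsup_{\varepsilon\downarrow0}\frac{\log D^{(\infty)}(\varepsilon,\mathscr F)}{\log(1/\varepsilon)},\qquad \dim^*\mathscr F:=\limsup_{\varepsilon\downarrow0}\frac{\log D(\varepsilon,X,d_{\mathscr F})}{\log(1/\varepsilon)}.$$

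For a finitely supported signed measure $\alpha$, put $\|\alpha\|_{\mathscr F}:=\sup_{f\in\mathscr F}|\int f\,d\alpha|$. Say that $\mathscr G$ *dominates* $\mathscr F$, with constant $M$, if $\|\alpha\|_{\mathscr F}\le M\|\alpha\|_{\mathscr G}$ for all such $\alpha$. Clearly $\mathscr G$ dominates $\overline H_s(\mathscr G,M)$.

The letter $c$ denotes absolute constants.

**(1.1) THEOREM.** *If $\dim\mathscr F<\infty$, the following are equivalent:*

a) *$\mathscr F$ is a VC hull class;*

b) *some VC class of sets dominates $\mathscr F$;*

c) *$\dim^*\mathscr F<\infty$.*

*In that case the VC class in* a) *can be chosen countable, with $S(\mathscr C)\le c(1+\dim\mathscr F+\dim^*\mathscr F)$.*

An *ellipsoid* is a class $\mathscr E=\{\langle w,\Phi(\cdot)\rangle:\|w\|\le1\}$, where $\Phi$ is a bounded map of $X$ into a real Hilbert space. Equivalently, it is the unit ball of the reproducing kernel Hilbert space of a bounded kernel. If $\Phi(x)=\{h_j(x)\}\in\ell^2$, the $h_j$ are called its semiaxes. Since $d_{\mathscr E}(x,y)=\|\Phi(x)-\Phi(y)\|$, the number $\dim^*\mathscr E$ is the metric dimension of the kernel, as in Takhanov (2026).

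**(1.2) THEOREM.** *For every ellipsoid $\mathscr E$, conditions* a), b) *and* c) *are equivalent. When they hold, the VC class can be chosen countable, with $S(\mathscr C)\le c(1+\dim^*\mathscr E)$.*

Call sets $A(1),A(2),\dots$ *independent* if for each $n$ the first $n$ generate an algebra with $2^n$ atoms.

**(1.3) THEOREM.** a) *If $\|f_n\|_\infty=O(1/n)$, then $\{f_n\}$ is a VC subgraph hull class. The generating class can be chosen countable, with subgraphs that shatter no three points.*

b) *Let the $A(n)$ be independent and let $b_n>0$ be nonincreasing. Then $\{b_n1_{A(n)}\}$ is a VC subgraph hull class if and only if $b_n=O(1/n)$.*

In all the positive results, the approximation by members of $H(\mathscr G,M)$ will be uniform on $X$.

The following known facts will be used. Let $S(\mathscr C)\le V$.

- **(F1)** On $n$ points, $\mathscr C$ has at most $\sum_{i\le V}\binom ni$ traces [Sauer (1972)]. This is at most $(n+1)^V$, and at most $(en/V)^V$ if $n\ge V\ge1$.
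- **(F2)** $D^{(1)}(\varepsilon,\mathscr C)\le(30/\varepsilon)^V$ for $0<\varepsilon\le1$ [Haussler (1995)].
- **(F3)** For a VC subgraph hull class $\mathscr F$, $\log D^{(2)}(\varepsilon,\mathscr F)=O(\varepsilon^{-u})$ for some $u<2$. For a subset of $\overline H_s(\mathscr C,M)$, any $u>2V/(V+1)$ will do. These follow from [D, Theorem 2.1c) and Corollary 5.7] and (F2).
- **(F4)** There are at least $e^{n/8}$ points of $\{0,1\}^n$ of which any two differ in more than $n/4$ places. (Take a maximal such set and apply Hoeffding's inequality.)

## 2. Dual entropy

The *dual class* $\mathscr F^*$ consists of the functions $f\mapsto f(x)$ on the set $\mathscr F$, for $x\in X$. If $\mathscr C$ is a VC class, then so is $\mathscr C^*$ [Assouad (1983)]. Passing to a convex hull can greatly enlarge a class, but not its dual.

**(2.1) LEMMA.** *If $\mathscr G$ dominates $\mathscr F$ with constant $M$, then $D^{(1)}(M\varepsilon,\mathscr F^*)\le D^{(1)}(\varepsilon,\mathscr G^*)$.*

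PROOF. Let $\mu$ be a finitely supported law on $\mathscr F$, and suppose that $\int|f(x_i)-f(x_j)|\,d\mu(f)>M\varepsilon$ for $1\le i<j\le n$. By the separation theorem in $\mathbb R^n$, each $f$ can be approximated at these points by sums $\sum_gt_{f,g}g\in H(\mathscr G,M)$. Take the approximations so close that the strict inequalities persist.

There is a finitely supported law $\nu$ on $\mathscr G$ with $\nu\{g\}\ge M^{-1}\int|t_{f,g}|\,d\mu(f)$ for all $g$. By the triangle inequality, $\int|g(x_i)-g(x_j)|\,d\nu(g)>\varepsilon$ for $i<j$. □

**(2.2) PROPOSITION.** a) *If a VC class $\mathscr C$ dominates $\mathscr F$, then $D^{(1)}(\varepsilon,\mathscr F^*)=O(\varepsilon^{-S(\mathscr C^*)})$.*

b) *If $\mathscr F$ is a VC subgraph hull class, then $\log D^{(1)}(\varepsilon,\mathscr F^*)=O(1/\varepsilon)$.*

Part b) holds because the dual of a VC subgraph class is a VC major class. The entropy bound needed for such classes is not new. It is in Giné and Koltchinskii (2006) with logarithmic factors, and follows without them from Rudelson and Vershynin (2006). A direct argument is included.

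PROOF. Part a) follows from Lemma 2.1 and (F2).

For b), by the lemma it is enough to treat a VC subgraph class $\mathscr G$. The sets $\{g:g(x)\ge t\}$, for $x\in X$ and $0<t<1$, belong to the dual of the class of subgraphs. So they form a class $\mathscr D$ with $V:=S(\mathscr D)<\infty$.

Fix a finitely supported law $\nu$ on $\mathscr G$ and an integer $m\ge1$. For every $G\subset\mathscr G$ and $0\le k<m$, use (F2) to fix a list of at most $(30\cdot4^{m-k})^V$ sets, such that each $E\in\mathscr D$ satisfies $\nu((E\triangle E')\cap G)\le4^{k-m}\nu(G)$ for some $E'$ on the list.

Given $x$, define partitions $\{G_I\}$ of $\mathscr G$, indexed at stage $k$ by the closed dyadic intervals $I$ of length $2^{-k}$. Begin with $G_{[0,1]}:=\mathscr G$. At stage $k<m$, let $t$ be the midpoint of $I$, and choose $E'$ from the list for $G_I$ to approximate $E=\{g:g(x)\ge t\}$. Assign $G_I\cap E'$ to the upper half of $I$ and $G_I\setminus E'$ to the lower half. Let $\phi_x(g)$ be the left endpoint of the interval assigned to $g$ at stage $m$.

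If $g$ is in none of the error sets $(E\triangle E')\cap G_I$ before stage $k$, then $|g(x)-\phi_x(g)|\le2^{-k}$. The error sets of stage $k$ have total measure at most $4^{k-m}$. Hence

$$\int|g(x)-\phi_x(g)|\,d\nu(g)\le2^{-m}+\sum_{k<m}2^{-k}4^{k-m}\le2^{1-m}.$$

The logarithm of the number of possible functions $\phi_x$ is at most $V\sum_{k<m}2^k\log(30\cdot4^{m-k})\le cV2^m$. So $\log D^{(1)}(2^{2-m},\mathscr G^*)\le cV2^m$. □

PROOF OF NECESSITY IN THEOREM 1.3b). Let $\mathscr F=\{b_n1_{A(n)}\}$, and put the uniform law on its first $n$ members. Independence and (F4) give

$$D^{(1)}(b_n/4,\mathscr F^*)\ge e^{n/8}. \tag{2.3}$$

By Proposition 2.2b), $n=O(1/b_n)$. □

PROOF THAT b) IMPLIES c) IN THEOREM 1.1. Take an $\varepsilon/4$-net of $\mathscr F$ in the supremum norm, with $N\le D^{(\infty)}(\varepsilon/4,\mathscr F)$ members. Let $\mu$ be uniform on it. If $d_{\mathscr F}(x,y)>\varepsilon$, then $\int|f(x)-f(y)|\,d\mu(f)>\varepsilon/(2N)$. So Proposition 2.2a) gives

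$$\dim^*\mathscr F\le(1+\dim\mathscr F)\,S(\mathscr C^*)$$

for any dominating VC class $\mathscr C$. □

## 3. Cutting sets into VC pieces

Let $N_j:=2^{2^j}$, $j\ge0$, so that $N_j=N_{j-1}^2$. In this section $\mathscr P_0,\mathscr P_1,\dots$ are finite measurable partitions of $X$, each refining the one before. Their members will be called *cells*.

At a single scale, the next proof uses the random construction of graphs without large complete bipartite subgraphs [Erdős and Spencer (1974)]. Such graphs were used as VC classes by Ben-David, Eiron and Simon (2002). The pieces are also localized, so that all the scales together still form a VC class.

**(3.1) LEMMA.** *Let $a\ge1$. Let $\mathscr B_j$ be a family of unions of cells of $\mathscr P_j$, with $|\mathscr P_j|+|\mathscr B_j|=O(N_j^a)$. Then there is a countable class $\mathscr C\subset\mathscr A$, with $S(\mathscr C)\le ca$, such that every $B\in\mathscr B_j$ is a disjoint union of $O(N_j^{1/4})$ members of $\mathscr C$.*

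PROOF. Let $q:=\lceil16a\rceil+2$ and $m_j:=\lceil N_j^{1/8}\rceil$. Let each $B\in\mathscr B_j$ give each of its cells in $\mathscr P_j$ one of $m_j$ colors, all choices being uniform and independent. Call the coloring *bad* if there are $q$ distinct sets $B$ and $q$ distinct cells such that each of these sets includes all $q$ cells and gives them a single color. The probability of this is at most

$$\big(|\mathscr B_j|\,|\mathscr P_j|\,m_j^{1-q}\big)^q=O(N_j^{-q/8}).$$

So for some $j_0\ge q$ and each $j\ge j_0$ we can fix a coloring that is not bad.

A *piece* of $B\in\mathscr B_j$, $j\ge j_0$, is the union of those of its cells that have a given color and lie in a given cell of $\mathscr P_{j-q}$. Since $a2^{-q}\le1/8$, the set $B$ is the disjoint union of at most $m_j|\mathscr P_{j-q}|=O(N_j^{1/4})$ pieces. Let $\mathscr C_j$ be the class of all pieces of members of $\mathscr B_j$.

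Suppose $\mathscr C_j$ shattered $2q$ points. They would lie in distinct cells of $\mathscr P_j$, and at least $2^q\ge q$ distinct pieces would contain the first $q$ of them. These pieces overlap, so they would come from distinct sets $B$, and the coloring would be bad. Thus $S(\mathscr C_j)<2q$.

Let $\mathscr C$ consist of all the pieces and all the cells. It has the required decomposition property, since for $j<j_0$ the cells suffice. It remains to count its traces on a set $F$ of $n$ points.

Any two traces of cells are nested or disjoint, so there are at most $2n$ of them, counting the empty set. If $\mathscr P_j$ and $\mathscr P_{j-q}$ induce the same partition of $F$, then the trace of a member of $\mathscr C_j$ is empty or is the trace of a cell. The induced partition changes at most $n-1$ times as $j$ increases, so fewer than $qn$ values of $j$ contribute anything else. By (F1), for $n\ge2q$ the number of traces is at most

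$$2n+qn\,(en/2q)^{2q}.$$

For $n=20q$ this is less than $2^n$. Hence $S(\mathscr C)<20q$. □

**(3.2) PROPOSITION.** *Let $a\ge1$. Let $\mathscr U_j$ be finite families of functions constant on the cells of $\mathscr P_j$, with*

$$|\mathscr P_j|+|\mathscr U_j|=O(N_j^a),\qquad\max_{u\in\mathscr U_j}\|u\|_\infty=O(N_j^{-1/3}).$$

*Then the sums $\sum_ju_j$, where $u_j\in H(\mathscr U_j,1)$, form a VC hull class for a countable $\mathscr C$ with $S(\mathscr C)\le ca$.*

PROOF. Let $\mathscr B_j$ consist of the sets $\{u>t\}$ and $\{u<-t\}$, for $u\in\mathscr U_j$ and $t\ge0$. Then $|\mathscr B_j|=O(N_j^{2a})$. Integration over $t$, which here is a finite sum, gives $u\in H(\mathscr B_j,2\|u\|_\infty)$.

Apply Lemma 3.1 with $2a$ in place of $a$. It gives $\mathscr U_j\subset H(\mathscr C,M_j)$ with $M_j=O(N_j^{1/4-1/3})$, and $\sum M_j<\infty$. □

Suitable partitions exist whenever $s:=\dim^*\mathscr F<\infty$. In that case $\mathscr F$ is a bounded set of Lipschitz functions on the totally bounded space $(X,d_{\mathscr F})$. It is therefore separable in the supremum norm, and $d_{\mathscr F}$-balls are measurable. For large $i$, at most $N_i^{s+1}$ balls of radius $1/N_i$ cover $X$. For every $i$, turn a minimal such cover into a partition, and let $\mathscr P_j$ be the common refinement of these for $i\le j$. Since $\prod_{i\le j}N_i<N_j^2$,

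$$|\mathscr P_j|=O(N_j^{2s+2}),\qquad\text{and the cells of }\mathscr P_j\text{ have diameter at most }2/N_j. \tag{3.3}$$

Choose a point in each cell. Let $\pi_j(x)$ be the point chosen in the cell of $\mathscr P_j$ that contains $x$.

END OF PROOF OF THEOREM 1.1. It remains to show that c) implies a), with the stated bound. Let $r:=\dim\mathscr F$. Fix $1/N_j$-nets of $\mathscr F$ with $O(N_j^{r+1})$ members. For $f\in\mathscr F$, let $f_j$ be a nearest member of the $j$th net. Then $\|f-f_j\circ\pi_j\|_\infty\le3/N_j$. So $f=\sum u_j$, where

$$u_0:=f_0\circ\pi_0,\qquad u_j:=f_j\circ\pi_j-f_{j-1}\circ\pi_{j-1}.$$

The function $u_j$ is constant on the cells of $\mathscr P_j$, and $\|u_j\|_\infty\le6N_j^{-1/2}$ for $j\ge1$. As $f$ varies, there are $O(N_j^{2r+2})$ possibilities for $u_j$. Apply Proposition 3.2. □

## 4. Ellipsoids

An ellipsoid of infinite rank has $\dim\mathscr E=\infty$, so both directions need a further argument.

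PROOF THAT c) IMPLIES a) IN THEOREM 1.2. Take partitions as in (3.3), and put

$$\Delta_0:=\Phi\circ\pi_0,\qquad\Delta_j:=\Phi\circ\pi_j-\Phi\circ\pi_{j-1}.$$

Then $\Phi=\sum\Delta_j$, and $\rho_j:=\sup_x\|\Delta_j(x)\|=O(N_j^{-1/2})$.

Fix $j$ with $\rho_j>0$. The map $\Delta_j$ is constant on the $n:=|\mathscr P_j|$ cells, so its values span a space of dimension $k\le n$. A uniformly distributed unit vector $e$ in this space satisfies $\Pr\{|\langle e,z\rangle|>\tau\|z\|\}\le2\exp(-k\tau^2/2)$ [Ball (1997), Lemma 2.2]. A union bound for a random orthonormal basis therefore yields a basis $e_1,\dots,e_k$ with

$$k^{1/2}|\langle e_l,\Delta_j(x)\rangle|\le\rho_j\big(2\log(4n^2)\big)^{1/2}=O(N_j^{-1/3})$$

for all $l$ and $x$.

Let $\mathscr U_j$ consist of the $k$ functions $k^{1/2}\langle e_l,\Delta_j(\cdot)\rangle$. If $\rho_j=0$, let $\mathscr U_j:=\{0\}$. For $\|w\|\le1$ we have $\sum_l|\langle w,e_l\rangle|\le k^{1/2}$, so $\langle w,\Delta_j(\cdot)\rangle\in H(\mathscr U_j,1)$. Proposition 3.2 now applies, with $a=2\dim^*\mathscr E+2$. □

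The converse combines a minimax argument with packing in the dual class. This idea comes from the spanning trees with low crossing number of Chazelle and Welzl (1989).

PROOF THAT b) IMPLIES c) IN THEOREM 1.2. Let the VC class $\mathscr C$ dominate $\mathscr E$ with constant $M$. Let $x_1,\dots,x_n$, $n\ge2$, be more than $\varepsilon$ apart for $d_{\mathscr E}$. Choose $\mathscr T\subset\mathscr C$ giving all the traces of $\mathscr C$ on these points, with $|\mathscr T|\le(n+1)^{S(\mathscr C)}$.

Let $\{p_{ij}\}_{i<j}$ be any law on the pairs, and let $\xi_{ij}$ be independent random signs. Put

$$\alpha:=\sum_{i<j}\xi_{ij}\,p_{ij}^{1/2}(\delta_{x_i}-\delta_{x_j}),\qquad\sigma^2:=\max_{C\in\mathscr T}\sum_{i<j}p_{ij}|1_C(x_i)-1_C(x_j)|.$$

By Hoeffding's inequality, $\Pr\{\alpha(C)^2>u\}\le2\exp(-u/2\sigma^2)$ for each $C\in\mathscr T$. Taking a union bound and integrating gives

$$\varepsilon^2<\sum_{i<j}p_{ij}\|\Phi(x_i)-\Phi(x_j)\|^2=E\|\alpha\|_{\mathscr E}^2\le M^2E\|\alpha\|_{\mathscr T}^2\le2M^2\sigma^2\log(2e|\mathscr T|).$$

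So $\sigma^2>\eta:=\varepsilon^2/(2M^2\log(2e|\mathscr T|))$ for every law on the pairs. In particular $\eta<1$.

By the minimax theorem, there is a law on $\mathscr T$ under which each pair is separated with probability greater than $\eta$. Applying (F2) to $\mathscr C^*$, we get

$$n\le\big(K\varepsilon^{-2}\log(n+1)\big)^{S(\mathscr C^*)},$$

where $K$ does not depend on $n$ or $\varepsilon$. Hence $\dim^*\mathscr E\le2S(\mathscr C^*)$. This completes the proof of Theorem 1.2. □

## 5. Sequences of order $1/n$

If $\sum\|f_n\|_\infty<\infty$, one can add bounded constants so that the graphs lie one above another, as in the proof of [D, Theorem 2.1g)]. At the rate $1/n$ there is not enough room for this. Instead, each $x$ will determine a curve in the plane, and the generating functions will be the times at which the curve crosses certain fixed lines. The curve stores information at every scale. The main task is to make it cross each line only once.

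For a point $p=(t,v)\in\mathbb R^2$ and $k\ge0$, define coordinates

$$y_k(p):=1000^kt+100^kv,\qquad z_k(p):=450\cdot100^kv.$$

They satisfy

$$t=1000^{-k}(y_k-z_k/450),\qquad y_{k+1}=1000y_k-2z_k,\qquad z_{k+1}=100z_k. \tag{5.1}$$

A *$k$-path* is a sequence of *vertices* $p_{k,i}$, $0\le i\le1000^k$, from $(0,0)$ to $(1,0)$, with $y_k(p_{k,i})=i$ and $z_k(p_{k,i})$ an integer. Consecutive vertices form an *edge*. The increment of $z_k$ along an edge is its *rise*, and all rises are required to be at most $3$ in absolute value. By (5.1), $t$ increases strictly along a $k$-path.

**(5.2) LEMMA.** *Let $d(k,l)\in\{1,2\}$ be given for $k\ge1$ and $0\le l<1000^k/2$. There are $k$-paths, $k\ge0$, each a subsequence of the next and each depending on only finitely many of the given numbers, such that:*

a) *the edge from $p_{k,2l}$ to $p_{k,2l+1}$ has rise $d(k,l)$, for $k\ge1$;*

b) *for every vertex $q$ of any of the paths, and all $k$ and $i$, $t(q)\le t(p_{k,i})$ if and only if $y_k(q)\le i$.*

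PROOF. The $0$-path is a single edge, of rise $0$. Suppose the $k$-path has been defined, and let $(p,p')$ be one of its edges, with rise $r$. By (5.1), $y_{k+1}(p)$ is even. From $p$ to $p'$, the coordinate $y_{k+1}$ increases by $2m$, where $m:=500-r$, and $z_{k+1}$ changes by $R:=100r$.

Replace the edge by the points $p=q_0,q_1,\dots,q_{2m}=p'$ with

$$y_{k+1}(q_j)=y_{k+1}(p)+j,\qquad z_{k+1}(q_j)=z_{k+1}(p)+h_j.$$

Here $h_{2m}:=R$ and, for $0\le l<m$,

$$h_{2l}:=\Big\lceil\frac{l(R-3)}{m-1}\Big\rceil,\qquad h_{2l+1}:=h_{2l}+d\big(k+1,\ l+y_{k+1}(p)/2\big).$$

Call the new edges *subedges*. Since $|R-3|\le303<m-1$, we have $|h_{2l+2}-h_{2l}|\le1$ for $l\le m-2$. Also $h_0=0$ and $h_{2m-2}=R-3$. It follows that:

1. all subedges have rises in $[-3,3]$, and the first and last have positive rises;
2. if $r\ge1$, then $1\le h_j\le R-1$ for $0<j<2m$;
3. if $r\le0$, then $R-3\le h_j\le2$ for all $j$.

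Doing this for every edge gives a $(k+1)$-path satisfying a). All vertices of all the paths are ordered by $t$, and "between" will refer to this order.

*Claim.* If a vertex $q$ lies between the ends of an edge $(p,p')$ of the $k$-path, then $z_k(q)$ is within distance $1$ of the interval with endpoints $z_k(p)$ and $z_k(p')$. If the edge has positive rise, then $z_k(q)$ is in that interval.

Let $q$ belong to the $k'$-path, $k'\ge k$, and use induction on $k'-k$. The case $k'=k$ is trivial. Otherwise, apply the induction hypothesis to a subedge containing $q$, and let $h:=z_{k+1}(q)-z_{k+1}(p)$.

If $r\ge1$, then $0\le h\le R$. On the first and last subedges this holds because their rises are positive, and on the others it follows from property 2. If $r\le0$, property 3 gives $R-4\le h\le3$. Dividing by $100$ proves the claim.

For b), it is enough to show that

$$y_k(p)<y_k(q)<y_k(p') \tag{5.3}$$

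whenever $q$ lies strictly between the ends of an edge $(p,p')$ of the $k$-path. We have

$$y_k=1000^kt+z_{k+1}/45000.$$

Along each subedge, $1000^kt$ increases by at least $(1-3/450)/1000>1/2000$.

Suppose $q$ is between $q_j$ and $q_{j+1}$. If $j=0$, then $t(q)>t(p)$, and $z_{k+1}(q)\ge z_{k+1}(p)$ by the claim. So $y_k(q)>y_k(p)$. If $j\ge1$, the claim gives $z_{k+1}(q)-z_{k+1}(p)\ge-3(j+1)-1$, and so

$$y_k(q)-y_k(p)\ge\frac j{2000}-\frac{3j+4}{45000}>0.$$

The same estimates apply to $y_k(p')-y_k(q)$, with the subedges counted from $p'$, because the last subedge also has positive rise. This proves (5.3). □

PROOF OF THEOREM 1.3a). By interleaving positive and negative parts and rescaling, we may assume $0\le f_n\le1/n$. Binary expansion of $nf_n$ gives measurable sets $E(n,j)$ with

$$f_n=\sum_{j\ge1}2^{-j/2}\cdot\frac{1_{E(n,j)}}{n2^{j/2}},\qquad\sum_{j\ge1}2^{-j/2}<3. \tag{5.4}$$

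For any $T>0$, at most $3T$ pairs $(n,j)$ satisfy $n2^{j/2}\le T$. So for each $k\ge1$, the sets $E(n,j)$ with

$$1000^{k-1}/6<n2^{j/2}\le1000^k/6$$

can be listed as $B(k,l)$, $0\le l<1000^k/2$, with empty sets added as needed. For these pairs, $1/(n2^{j/2})<6000\cdot1000^{-k}$.

For each $x$, apply Lemma 5.2 with $d(k,l):=1+1_{B(k,l)}(x)$, and put $g_{k,i}(x):=t(p_{k,i})$. These functions are measurable, with values in $[0,1]$, and $g_{0,1}\equiv1$. Let $\mathscr G$ be the class of all of them. By (5.1) and Lemma 5.2a),

$$1000^{-k}1_{B(k,l)}=449\cdot1000^{-k}g_{0,1}-450\,(g_{k,2l+1}-g_{k,2l})\in H(\mathscr G,901).$$

Then (5.4) puts every $f_n$ in the uniform closure of $H(\mathscr G,\,3\cdot6000\cdot901)$.

Suppose that the subgraphs of eight members of $\mathscr G$ shatter three points $(x_a,t_a)$, $a=1,2,3$. Raise each $t_a$ to the least of the eight values $g(x_a)$ that is at least $t_a$. This changes none of the memberships. Now $t_a$ is the first coordinate of a vertex $(t_a,v_a)$ of the paths belonging to $x_a$. By Lemma 5.2b),

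$$t_a\le g_{k,i}(x_a)\iff t_a+10^{-k}v_a-1000^{-k}i\le0.$$

Choose $\lambda_1,\lambda_2,\lambda_3$, not all zero, with $\sum\lambda_a=\sum\lambda_av_a=0$ and $\sum\lambda_at_a\le0$. Then some $\lambda_a$ is positive, and for all $k$ and $i$,

$$\sum_a\lambda_a\big(t_a+10^{-k}v_a-1000^{-k}i\big)\le0.$$

A subgraph omitting exactly the points with $\lambda_a>0$ would make this sum positive. This contradiction proves a), and with it the sufficiency in b). □

## 6. Examples and sharpness

**(6.1) COROLLARY.** a) *Let $\Theta$ and $X$ be bounded subsets of Euclidean spaces. If $f$ satisfies a Hölder condition of any positive order on $\Theta\times X$, then $\{f(\theta,\cdot):\theta\in\Theta\}$ is a VC hull class.*

b) *For $\alpha>d/2$, the unit balls of the Sobolev space $W^{\alpha,2}$ and the Hölder space $C^\alpha$ on $[0,1]^d$ are VC hull classes. For $0<\alpha\le d/2$, the ball of $C^\alpha$ is not even a VC subgraph hull class.*

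PROOF. In a), both dimensions are finite, so Theorem 1.1 applies.

For $\alpha>d/2$, the unit ball of $W^{\alpha,2}(\mathbb R^d)$, restricted to the cube, is an ellipsoid $\mathscr E$. By the Sobolev embedding, $d_{\mathscr E}(x,y)\le K|x-y|^\beta$ for some $\beta>0$. So Theorem 1.2 applies. The ball of $C^\alpha$ is bounded in $W^{\alpha',2}$ for $d/2<\alpha'<\alpha$.

For any $\alpha>0$, take $m^d$ disjoint bumps with heights of order $m^{-\alpha}$, and the uniform law on their centers. By (F4), the ball of $C^\alpha$ has $\log D^{(2)}$ at least of order $\varepsilon^{-d/\alpha}$. For $\alpha\le d/2$, the last assertion follows from (F3). □

The next result gives the exact form of the first example in [D, Theorem 3.1]. It also shows that Theorem 1.3a) has no analogue for VC hull classes, at any rate of decay.

**(6.2) COROLLARY.** *Let $b_n>0$ be nonincreasing.*

a) *For independent sets $A(n)$, the class $\{b_n1_{A(n)}\}$ is a VC hull class if and only if $b_n=O(e^{-\delta n})$ for some $\delta>0$.*

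b) *The functions $x\mapsto b_nx_n$ on $[0,1]^{\mathbb N}$ never form a VC hull class.*

PROOF. In a), necessity follows from (2.3) and Proposition 2.2a). If $b_n=O(e^{-\delta n})$, then $\dim\mathscr F=0$ and $\dim^*\mathscr F\le(\log2)/\delta$, so Theorem 1.1 applies.

In b), the uniform law on the first $n$ functions gives $D^{(1)}(\varepsilon,\mathscr F^*)\ge\kappa_n\varepsilon^{-n}$ with $\kappa_n>0$. Since $n$ is arbitrary, Proposition 2.2a) gives the result. □

**(6.3) COROLLARY.** *Every class with $\dim\mathscr F<1$ is a VC subgraph hull class. There is a class with $D^{(\infty)}(\varepsilon,\mathscr F)=O(\varepsilon^{-1}\log(1/\varepsilon))$ that is not.*

PROOF. Let $\dim\mathscr F<r<1$. Take $2^{-k}$-nets $T_k$ of $\mathscr F$ with $O(2^{kr})$ members. For $h\in T_k$, $k\ge1$, choose $h'\in T_{k-1}$ with $\|h-h'\|_\infty\le2^{1-k}$.

List the members of $T_0$, and then the functions $2^{k(1-r)}(h-h')$ in order of $k$. The resulting sequence has $\|f_n\|_\infty=O(1/n)$. By telescoping, every $T_k$ lies in $H(\{f_n\},M)$ with $M:=\sum_{k\ge0}2^{-k(1-r)}$. Since $\bigcup T_k$ is uniformly dense in $\mathscr F$, Theorem 1.3a) gives the first statement.

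For the second, take $b_n=(1+\log n)/n$ in Theorem 1.3b). □

Thus (0.1) does not imply the VC subgraph hull property. Nor does polynomial growth of $D^{(2)}$, which is condition (1.3) of [D].

The following includes, for $b_j\equiv1$, the ellipsoid of [D, Proposition 6.3]. It also shows that the bound on $S(\mathscr C)$ in Theorem 1.2 has the right order.

**(6.4) PROPOSITION.** *Let $\mathscr E$ have semiaxes $b_j1_{B(j)}$, where the $B(j)$ are disjoint and nonempty and $b_j>0$ is nonincreasing. Each of the two hull properties holds if and only if $b_j=O(j^{-\delta})$ for some $\delta>0$. If $b_j=j^{-1/s}$, then $\dim^*\mathscr E=s$, and $\mathscr E\subset\overline H_s(\mathscr C,M)$ implies $S(\mathscr C)\ge s/2$.*

PROOF. For $i\ne j$, points of $B(i)$ and $B(j)$ are at distance $(b_i^2+b_j^2)^{1/2}$. This gives the value of $\dim^*\mathscr E$ and, by Theorem 1.2, the sufficiency.

Conversely, take the uniform law on one point from each of $B(1),\dots,B(n)$. In its $L^2$ space, $\mathscr E$ includes an $n$-dimensional ball of radius $b_nn^{-1/2}$. So $D^{(2)}(b_nn^{-1/2}/2,\mathscr E)\ge2^n$. With $u$ as in (F3), it follows that $b_n=O(n^{1/2-1/u})$. Both remaining statements follow from the values of $u$ given there. □

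Finally, the polynomial growth assumed in Theorem 1.1 cannot be relaxed to any superpolynomial bound, in either direction of the equivalence of a) and c).

**(6.5) PROPOSITION.** *Let $\psi\ge1$ be increasing on $[1,\infty)$, with $\log\psi(u)/\log u\to\infty$. Among the classes with $D^{(\infty)}(\varepsilon,\mathscr F)=O(\psi(1/\varepsilon))$ there are:*

a) *a VC hull class with $\dim^*\mathscr F=\infty$;*

b) *a class with $\dim^*\mathscr F\le6$ that is not a VC subgraph hull class.*

PROOF. For $m=2,4,8,\dots$, let $K_m:=\lfloor\min(e^m,\psi(m/2)^{1/2})\rfloor$. This grows faster than every power of $m$. A class made up of at most $K_m$ functions of norm $1/m$ for each $m$ satisfies

$$D^{(\infty)}(\varepsilon,\mathscr F)\le1+\sum_{m<2/\varepsilon}K_m=O(\psi(1/\varepsilon)).$$

For a), take $K_m$ functions $1_{\{x\}}/m$ for each $m$, with all the points $x$ distinct.

For b), let $X$ be the disjoint union of sets $X_m$ of $m^6$ points, each with its uniform law. By Hoeffding's inequality, there are $K_m$ functions $\sigma:X_m\to\{-1,1\}$ whose pairwise inner products are at most $3m^{-5/2}$ in absolute value. Extend them by $0$, and let $\mathscr F$ consist of all the $\sigma/m$. Then $\dim^*\mathscr F\le6$.

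Suppose a VC subgraph class $\mathscr G$ dominates $\mathscr F$ with constant $M$. Then $\sup_g|\langle g,\sigma\rangle|\ge1/(Mm)$ for each $\sigma$. By [D, Theorem 2.1c)], $\mathscr G$ has a $1/(2Mm)$-net in $L^2(X_m)$ of size polynomial in $m$. Each $\sigma$ satisfies $|\langle g,\sigma\rangle|\ge1/(2Mm)$ for some $g$ in this net.

If one $g$ serves $k$ of the functions $\sigma$, then the Cauchy–Schwarz inequality, applied to their sum with suitable signs, gives

$$\frac k{2Mm}\le\big(k+3k^2m^{-5/2}\big)^{1/2}.$$

For large $m$ this forces $k=O(m^2)$. So $K_m$ is bounded by a polynomial in $m$, a contradiction. □

NOTES. Two questions remain open here. One is whether $D^{(\infty)}(\varepsilon,\mathscr F)=O(1/\varepsilon)$ implies the VC subgraph hull property for general classes. The other is whether polynomial growth of both $D^{(2)}(\varepsilon,\mathscr F)$ and $D^{(2)}(\varepsilon,\mathscr F^*)$ implies the VC hull property.
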